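# Superalgebraic model order reduction for state-constrained quasilinear parabolic control problems with purely time-dependent control

Claude

*Autonomous unpublished manuscript*

We ask how many spatial basis functions are needed to enforce pointwise state constraints when a parabolic equation is driven by finitely many time-dependent controls. We consider $y_t-\nabla\cdot(\xi(y)a\nabla y)+\varphi(y)=\sum_i u_i(t)e_i$ with zero initial and Dirichlet data on a bounded Lipschitz domain in any dimension. The symmetric elliptic matrix $a$ and the shape functions $e_i$ are only bounded and measurable. For controls in an $L^2$-ball, smooth $\xi>0$, and smooth $\varphi$ with a one-sided growth bound, we prove that the Kolmogorov widths of the reachable set in the maximum norm decay faster than every power. For analytic nonlinearities they are at most $\exp(-c(\log N)^2/\log\log N)$ for large $N$. A semilinear example shows that, in this class, only the constant $c$ can be improved. Under a Slater-type stability condition, we obtain reduced problems whose solutions satisfy the original state constraints exactly and are optimal up to an error of the same form.

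## 1 Introduction

In this paper, we study how far a state-constrained parabolic control problem can be reduced in the space variable if the control depends on time only. Our starting point is Neitzel's note [15]. There, this control structure allows a source term representation to convert control bounds into state constraints that are averaged in space and pointwise in time. These are easier to handle than constraints at every point of the space-time cylinder. The note also recalls that such controls are a common setting for proper orthogonal decomposition (POD). This raises the question whether the control structure makes the pointwise constraints themselves depend on only a few spatial quantities, even if the equation is nonlinear and the data are rough.

We consider the following problem, with precise assumptions given in Section 2:

$$\min J(y,u)=\frac12\|y-y_d\|_{L^2(Q)}^2+\frac\nu2\|u\|_{L^2(0,T;\mathbb R^m)}^2\tag{1.1}$$

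subject to

$$\begin{aligned}y_t-\nabla\cdot(\xi(y)a(x)\nabla y)+\varphi(y)&=Bu:=\sum_{i=1}^m u_i(t)e_i(x)&&\text{in }Q:=\Omega\times(0,T),\\ y&=0&&\text{on }\partial\Omega\times(0,T),\\ y(\cdot,0)&=0&&\text{in }\Omega,\end{aligned}\tag{1.2}$$

and

$$y_a\le y\le y_b\quad\text{in }\bar Q,\qquad u\in U_{\rm ad}.\tag{1.3}$$

For $\xi=1$, $a=I$ and $\varphi=0$, (1.2) is the state equation of [15]. State constraints for quasilinear equations of this kind are analyzed in [10].

Let $S$ be the control-to-state mapping. Due to the Tikhonov term, only controls in some $L^2$-ball $U_R$ of radius $R$ matter. The best accuracy that $N$ fixed basis functions can provide is therefore the Kolmogorov width

$$d_N(\mathcal R;X)=\inf_{\dim Z\le N}\ \sup_{y\in\mathcal R}\ \inf_{v\in Z}\|y-v\|_X,\qquad \mathcal R=\{(Su)(t):u\in U_R,\ 0\le t\le T\},$$

where $Z$ runs through the subspaces of $X$. The constraints (1.3) call for $X=L^\infty(\Omega)$.

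Error estimates for POD are usually expressed in terms of neglected eigenvalues [12] or computed a posteriori. We refer to [8] for mixed constraints and to [11] for quasilinear equations. In [2, 14], pointwise state constraints are relaxed by a virtual control before the model is reduced. These results do not say in advance how large $N$ must be. For linear equations, a decay like $\exp(-c\sqrt N)$ follows from the approximation of an analytic semigroup by few operators, cf. [7], and see [16] for Hankel singular values. For nonlinear equations, spatial regularity gives algebraic rates that deteriorate with the dimension. Holomorphic maps essentially preserve algebraic decay of widths [4], but the widths of $U_R$ are only algebraic even in negative Sobolev norms. We know of no earlier superalgebraic bound for the nonlinear equation (1.2) with rough data.

Let

$$\Phi(N):=\frac{(\log N)^2}{\log\log N}.$$

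Under Assumption 2.1, Theorem 3.3 shows that the widths decay faster than every power of $N$. If $\xi$ and $\varphi$ are analytic, then

$$d_N(\mathcal R;L^\infty(\Omega))\le\exp(-c\,\Phi(N))\tag{1.4}$$

for large $N$. Theorem 4.3 provides the converse estimate

$$d_N(\mathcal R;L^2(\Omega))\ge\exp(-C\,\Phi(N))\tag{1.5}$$

for $y_t-y_{xx}+\sinh y-y=u(t)e(x)$ on an interval and a dense set of shape functions of any prescribed finite smoothness. Hence the rate of the linear theory fails for nonlinear equations, and even the double logarithm in (1.4) is necessary. Under a Slater-type stability condition, Theorem 3.6 turns the upper bounds into error estimates for reduced control problems whose solutions are exactly feasible for (1.3).

The proof of (1.4) expands the state on small cylinders. Each additional order multiplies the number of terms by a power of a logarithm, while the error gains a power of the cylinder size. Two ingredients have well-known antecedents. Local low-dimensionality for linear equations with rough coefficients goes back to [1, 3], see [20] for parabolic problems. Local expansions in iterated products and heat potentials, with frozen quasilinear coefficients, are used for singular stochastic equations [9, 17]. The proof of (1.5) combines the moment method [6] with a determinant argument.

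## 2 Assumptions and properties of the unreduced problem

### 2.1 Preliminaries

The following assumption holds throughout.

**Assumption 2.1.** *The set $\Omega\subset\mathbb R^n$, $n\ge1$, is a bounded Lipschitz domain, and $T,\nu,R>0$. The matrix $a\in L^\infty(\Omega;\mathbb R^{n\times n})$ is symmetric and uniformly positive definite, and $e_1,\dots,e_m\in L^\infty(\Omega)$. The functions $\xi,\varphi\in C^\infty(\mathbb R)$ satisfy $\xi>0$ and $y\varphi(y)\ge-C_\varphi y^2$ with some $C_\varphi\ge0$. Moreover, $y_d\in L^2(Q)$, $y_a,y_b\in C(\bar Q)$, and $U_{\rm ad}\subset U:=L^2(0,T;\mathbb R^m)$ is closed and convex.*

Note that $\varphi(0)=0$. We write $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $X=L^\infty(\Omega)$. The norms of $H$, $L^2(Q)$ and $X$ are $\|\cdot\|$, $\|\cdot\|_Q$ and $\|\cdot\|_\infty$. The space $V$ carries the inner product $(v,w)_V=(a\nabla v,\nabla w)$. Let $A$ be the associated self-adjoint operator in $H$, and let $P_s=\exp(-sA)$. We set $\Omega(x,r)=\{x'\in\Omega:|x'-x|<r\}$ and

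$$\operatorname{dist}_D(f,Z)=\inf_{v\in Z}\|f-v\|_{L^\infty(D)}.$$

Constants $c,C>0$ may depend on the data, but not on $u\in U_R$ or on approximation parameters.

Put $M=1+\exp(C_\varphi T)\sup_{u\in U_R}\int_0^T\|Bu\|_\infty\,dt$. Outside $[-M,M]$, we replace $\xi$ and $\varphi$ by their values at the nearest endpoint. We will see that this does not affect the states. The Kirchhoff transform $\Xi(y)=\int_0^y\xi$ is then bi-Lipschitz. For a closed subspace $Z\subset V$, we look for $w\in H^1(0,T;H)\cap L^\infty(0,T;Z)$ with $w(0)=0$ and

$$(y_t,v)+(w,v)_V+(\varphi(y),v)=(Bu,v)\quad\forall v\in Z,\qquad y=\Xi^{-1}(w).\tag{2.1}$$

For $Z=V$ this is (1.2). For finite-dimensional $Z$ it is a Galerkin model.

**Proposition 2.2.** *Let $u\in U_R$, and let $Z$ be finite-dimensional or equal to $V$. Then (2.1) has a unique solution $w_Z$. With $w=w_V$ and the $V$-orthogonal projection $\Pi_Z$ onto $Z$, we have*

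$$\|\partial_tw_Z\|_Q+\|w_Z\|_{L^\infty(0,T;V)}+\|Aw\|_Q\le C,\tag{2.2}$$

$$\|w-w_Z\|_Q\le C\|w-\Pi_Zw\|_{L^2(0,T;V)},\tag{2.3}$$

*with $C$ independent of $Z$. The state $y=Su=\Xi^{-1}(w)$ satisfies $|y|<M$ and, for some $\alpha\in(0,1)$ independent of $u$,*

$$|y(x,t)-y(x',t')|\le C\big(|x-x'|+|t-t'|^{1/2}\big)^\alpha\quad\text{in }\bar Q.\tag{2.4}$$

*Proof.* If $\dim Z<\infty$, the $H$-projection of $\Xi^{-1}(w)$ onto $Z$ is a strongly monotone Lipschitz function of $w\in Z$. In this variable, (2.1) is an ordinary differential equation with globally Lipschitz right-hand side. Testing with $\partial_tw_Z$ bounds the first two terms in (2.2). Exhausting $V$ and using compactness gives a solution for $Z=V$, and the equation bounds $Aw$.

For (2.3) we use the classical time-integrated form of the equation. Let $y_Z=\Xi^{-1}(w_Z)$, $\vartheta=\Pi_Zw-w_Z$ and $\Theta(t)=\int_0^t\vartheta$. Then

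$$(y-y_Z,v)+(\Theta,v)_V=-\int_0^t(\varphi(y)-\varphi(y_Z),v)\,dt'\quad\forall v\in Z.$$

Choose $v=\vartheta(t)$. Strong monotonicity of $\Xi^{-1}$ and Young's inequality yield

$$c\|w-w_Z\|^2+\frac{d}{dt}\|\Theta\|_V^2\le C\|w-\Pi_Zw\|^2+C\int_0^t\|w-w_Z\|^2dt'.$$

Integration and Gronwall's lemma prove (2.3). For $Z=V$, the same calculation proves uniqueness.

Let $\psi'=C_\varphi\psi+\|Bu\|_\infty$ and $\psi(0)=0$. Testing with $(\pm y-\psi)_+$ and applying Gronwall's lemma gives $|y|\le\psi<M$. Finally, $y$ solves a linear equation with uniformly elliptic coefficient $\xi(y)a$ and right-hand side bounded in $L^2(0,T;X)$. Thus (2.4) is the De Giorgi–Nash estimate [13, Chapter III, Theorem 10.1]. $\square$

We extend $u$ and $y$ by zero to $t<0$, which preserves the equation and (2.4).

We also need four standard estimates. After decreasing $\alpha$ if necessary, they hold for $0<s\le1$ and $f\in X$:

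$$\|P_sf\|_\infty\le\|f\|_\infty,\qquad\|sAP_sf\|_\infty\le C\|f\|_\infty,\tag{2.5}$$

$$|P_sf(x)|+|sAP_sf(x)|\le C\exp(-c\rho^2/s)\|f\|_\infty\quad\text{if }f=0\text{ in }\Omega(x,\rho),\tag{2.6}$$

$$|P_sf(x)-P_sf(x')|\le Cs^{-\alpha/2}|x-x'|^\alpha\|f\|_\infty,\tag{2.7}$$

$$\|P_sy-y\|_\infty\le Cs^{\alpha/2}\quad\forall y\in\mathcal R.\tag{2.8}$$

The first two follow from the maximum principle and the Gaussian bounds for the heat kernel and its time derivative [18, Chapter 6]. The last two follow from the theorem in [13] just cited, applied after parabolic rescaling for (2.7), and with Hölder continuous initial data vanishing on $\partial\Omega$ for (2.8).

### 2.2 Approximation of the linear semigroup

The next lemma states that few operators describe the whole semigroup, and that few functions describe its range locally.

**Lemma 2.3.** *Let $0<\varepsilon\le1/3$ and $\ell=\log(1/\varepsilon)$.*

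*(a) There is a set $\mathcal T$ of at most $C\ell^2$ bounded operators on $X$ such that $P_s$ and $sAP_s$ have distance at most $\varepsilon$ from $\operatorname{span}\mathcal T$ in operator norm for all $s\in[\varepsilon^{2/\alpha},1]$.*

*(b) Let $x_0\in\Omega$, $0<\rho\le1$ and $\tau=(\rho/\ell)^2$. There is a set $\mathcal G\subset X$ of at most $C\ell^{1+5n/2}$ functions such that*

$$\operatorname{dist}_{\Omega(x_0,\ell\rho)}(P_\tau f,\operatorname{span}\mathcal G)\le C\varepsilon\|f\|_\infty\quad\forall f\in X.$$

*Proof.* (a) By (2.5), $A^jP_s=(AP_{s/j})^j$ has norm at most $(Cj/s)^j\le j!(3C/s)^j$. For $|s-s_*|\le cs_*$, the $j$-th terms of the Taylor series of $P_s$ and $s_*AP_s$ at $s_*$ therefore have norm at most $C(j+1)2^{-j}$. On such an interval, the operators $A^jP_{s_*}$ with $j\le C\ell$ suffice. At most $C\ell$ intervals are needed.

(b) Let $p=\lceil\ell\rceil$ and $P=P_{\tau/p}$. Intersect $\Omega$ with a grid of cubes of side $c_1\sqrt{\tau/p}$, and let $\Pi$ take mean values on the resulting cells. For a small constant $c_1$, (2.7) shows that $E=(I-\Pi)P$ has norm at most $1/3$. We have

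$$P_\tau f=E^pf+\sum_{i=0}^{p-1}P^{p-1-i}g_i,\qquad g_i=\Pi PE^if.$$

The first term is bounded by $\varepsilon\|f\|_\infty$. Each $g_i$ is cellwise constant, with $\|g_i\|_\infty\le3^{-i}\|f\|_\infty$. Set $g_i$ to zero on all cells that do not meet $\Omega(x_0,2\ell\rho)$. By (2.6), this changes the sum on $\Omega(x_0,\ell\rho)$ by at most $C\exp(-c\ell^2)\|f\|_\infty\le C\varepsilon\|f\|_\infty$. At most $C\ell^{5n/2}$ cells remain. We take for $\mathcal G$ the images of their characteristic functions under $I,P,\dots,P^{p-1}$. $\square$

## 3 The reduced problem

### 3.1 Existence of small approximation spaces

Nonlinear terms force us to alternate between products and linear operators. We count the resulting functions as follows. Suppose that finitely many *generators* in $X$, among them the constant $1$, and finitely many linear operators on $X$ are given. We define *words* recursively:

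- A generator is a word of length one.
- If $f$ is a word of length $i$ and $K$ is one of the operators, then $Kf$ is a word of length $i+1$.
- If $f,g$ are words of lengths $i,i'$, then $fg$ is a word of length $i+i'+1$.

Let $E_i$ be the span of all words of length at most $i$. In prefix notation, a word is a string of generators, operators and multiplication signs. If there are $b$ such symbols altogether, then

$$\dim E_i\le(b+1)^i.\tag{3.1}$$

We set $W_0=\{0\}$ and $W_j=E_{4j-2}$ for $j\ge1$. Counting lengths gives

$$v_1\cdots v_r\in E_{4j-r-1}\subset E_{4j-3}\quad\text{if }r\ge2,\ v_l\in W_{i_l},\ i_l\ge1,\ \sum_l i_l\le j.\tag{3.2}$$

For $k\ge1$ and $\Lambda\ge1$, we will consider smooth functions $h$ with

$$|h^{(r)}|\le r!\,\Lambda^r\quad\text{on }[-M,M],\qquad1\le r\le k+2.\tag{3.3}$$

**Lemma 3.1.** *Let $h$ satisfy (3.3), let $0<\delta\le1/(4\Lambda)$ and $1\le j\le k+1$, and let $D\subset\Omega$ be open. Suppose that $y\in X$ and $y_*\in\mathbb R$ are bounded by $M$ and that*

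$$\operatorname{dist}_D(y-y_*,W_i)\le\delta^{i+2},\qquad0\le i<j.$$

*Then*

$$\operatorname{dist}_D\big(h(y)-h'(y_*)y,E_{4j-3}\big)\le33\Lambda^22^j\delta^{j+3},\tag{3.4}$$

$$\operatorname{dist}_D\big(h(y),E_{4j-3}\big)\le34\Lambda^22^j\delta^{j+1}.\tag{3.5}$$

*Proof.* All estimates are meant on $D$. Taking differences of successive best approximations, we write $y-y_*=f_1+\dots+f_j$ with $|f_i|\le2\delta^{i+1}$ for all $i$, and $f_i\in W_i$ for $i<j$. Consider the polynomials

$$F(\zeta)=\sum_{i=1}^jf_i\zeta^i,\qquad G(\zeta)=\sum_{r=2}^{k+1}\frac{h^{(r)}(y_*)}{r!}F(\zeta)^r=\sum_lG_l\zeta^l.$$

By Taylor's theorem, $G(1)$ differs from $h(y)-h(y_*)-h'(y_*)(y-y_*)$ by at most $(\Lambda\delta^2)^{k+2}\le\Lambda^2\delta^{j+3}$.

For $l\le j$, the coefficient $G_l$ is a combination of products of at least two $f_i$ whose indices sum to $l$. It does not involve $f_j$, and so it lies in $E_{4j-3}$ by (3.2).

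On the circle $|\zeta|=1/(2\delta)$ we have $|F|\le2\delta$ and $|G|\le8\Lambda^2\delta^2$. Cauchy's estimates give

$$\sum_{l>j}|G_l|\le16\Lambda^2\delta^2(2\delta)^{j+1}.$$

Since constants belong to $E_1$, this proves (3.4). Estimate (3.5) follows because $\operatorname{dist}_D(y,E_{4j-3})\le\delta^{j+1}$. $\square$

We now show that each use of the state equation gains one power of $\delta$.

**Proposition 3.2.** *There is a constant $C_*$ with the following property. Let $\Xi$, $\varphi$ and a further function $g$ satisfy (3.3). Let $0<\delta\le1/3$ and $\ell=(k+3)\log(1/\delta)$, and assume*

$$C_*\Lambda^22^k\ell\,\delta\le1.\tag{3.6}$$

*Then there is a subspace $Z\subset X$ with*

$$\dim Z\le C\delta^{-3n/\alpha}\ell^{(3n+2)(4k+1)},\qquad\operatorname{dist}_\Omega(g(y),Z)\le\delta^k\quad\forall y\in\mathcal R.$$

*Proof.* All constants $C$ below are independent of $k,\delta,\Lambda$. We set

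$$\varepsilon=\delta^{k+3},\qquad\rho=\delta^{3/\alpha},\qquad\tau=(\rho/\ell)^2,\qquad s_0=\varepsilon^{2/\alpha}.$$

For large $C_*$, condition (3.6) implies $s_0<\tau\le\delta^2$, $\Lambda\delta\le1/4$ and $\ell\ge\max(k+3,\log C_*)$.

*Step 1: The local spaces.* Fix $x_0\in\Omega$, and let $D_j=\Omega(x_0,(k+1-j)\rho)$ for $0\le j\le k$. With $\mathcal T$ and $\mathcal G$ from Lemma 2.3, we take as generators $1,e_1,\dots,e_m$ and the elements of $\mathcal G$. As operators we take

$$f\mapsto K(\chi_{D_j}f),\qquad K\in\mathcal T,\quad0\le j<k.$$

For large $C_*$ we have $b+1\le\ell^{3n+2}$ in (3.1).

Let $1\le j\le k$, $s\in[s_0,\tau]$ and $K\in\{P_s,sAP_s\}$. We claim that

$$\operatorname{dist}_{D_j}(Kf,W_j)\le C\operatorname{dist}_{D_{j-1}}(f,E_{4j-3})+C\varepsilon\|f\|_\infty\quad\forall f\in X.\tag{3.7}$$

Indeed, choose $K'\in\operatorname{span}\mathcal T$ within $\varepsilon$ of $K$. For $v\in E_{4j-3}$ and $\chi=\chi_{D_{j-1}}$, we have $K'(\chi v)\in W_j$ and

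$$Kf-K'(\chi v)=K((1-\chi)f)+(K-K')(\chi f)+K'(\chi(f-v)).$$

On $D_j$, the first term is at most $C\exp(-c\ell^2)\|f\|_\infty$ by (2.6). Together with (2.5), this gives (3.7).

*Step 2: Freezing the coefficient.* Let $u\in U_R$, $y=Su$ and $t_0\in[0,T]$. Put

$$y_*=y(x_0,t_0),\qquad\xi_*=\xi(y_*),\qquad\Psi(y)=\Xi(y)-\xi_*y.$$

We differentiate $s\mapsto P_sy(t-s/\xi_*)$ in $H$ and insert $y_t=Bu-\varphi(y)-A\Xi(y)$. With $t_s=t-s/\xi_*$, this gives

$$P_{s_0}y(t_{s_0})=P_\tau y(t_\tau)+\frac1{\xi_*}\int_{s_0}^\tau\Big[P_s\big(Bu(t_s)-\varphi(y(t_s))\big)-AP_s\Psi(y(t_s))\Big]ds.\tag{3.8}$$

The integral exists in $X$. By (2.4) and (2.8), the left-hand side differs from $y(t)$ by at most $C\varepsilon$ in $X$.

*Step 3: Induction.* Let $I_j=[t_0-(k-j)\tau/\xi_*,t_0]$. We prove

$$\operatorname{dist}_{D_j}(y(t)-y_*,W_j)\le\delta^{j+2}\quad\forall t\in I_j,\qquad0\le j\le k.\tag{3.9}$$

For $j=0$, (2.4) bounds the left-hand side by $C(k+1)\delta^3\le\delta^2$.

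Let $j\ge1$, assume (3.9) for all smaller indices, and let $t\in I_j$. Then $t_s\in I_{j-1}$ for $s\le\tau$, so Lemma 3.1 applies to $y(t_s)$ on $D_{j-1}$. We use (3.4) for $h=\Xi$ and (3.5) for $h=\varphi$, and note that $Bu(t_s)\in E_1$. The first term on the right of (3.8) is covered by Lemma 2.3(b), and the integrands by (3.7). Since the distance from a subspace is a seminorm and $1\in W_j$, we obtain

$$\begin{aligned}\operatorname{dist}_{D_j}(y(t)-y_*,W_j)\le{}&C\varepsilon+C\int_{s_0}^\tau\Big(\Lambda^22^j\delta^{j+1}+\varepsilon(1+|u(t_s)|)\Big)ds\\&+C\int_{s_0}^\tau\big(\Lambda^22^j\delta^{j+3}+\varepsilon\big)\frac{ds}s.\end{aligned}$$

We have $\tau\le\delta^2$, $\varepsilon\le\delta^{j+3}$ and $\log(\tau/s_0)\le C\ell$. The right-hand side is therefore at most $C\Lambda^22^k\ell\delta^{j+3}$, and (3.6) yields (3.9).

*Step 4: The global space.* Applying (3.5) with $j=k+1$ and $h=g$ gives

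$$\operatorname{dist}_{\Omega(x_0,\rho)}(g(y(t_0)),E_{4k+1})\le\delta^k.$$

The space $E_{4k+1}$ depends on $x_0$, but not on $u$ or $t_0$. Partition $\Omega$ into at most $C\rho^{-n}$ measurable sets, each contained in some $\Omega(x_0,\rho)$. Let $Z$ be the sum of the corresponding local spaces, each multiplied by the characteristic function of its set. The dimension bound follows from (3.1). $\square$

**Theorem 3.3.** *Let Assumption 2.1 hold, let $g\in C^\infty([-M,M])$, and put $g(\mathcal R)=\{g(y):y\in\mathcal R\}$. Then*

$$d_N(g(\mathcal R);X)=O(N^{-p})\quad\text{for every }p>0.$$

*If $\xi$, $\varphi$ and $g$ are real analytic on $[-M,M]$, then*

$$d_N(g(\mathcal R);X)\le\exp(-c\,\Phi(N))$$

*for all sufficiently large $N$, where $c>0$ depends only on $n$ and $\alpha$.*

*Proof.* First fix $k$ and a corresponding $\Lambda$. For small $\delta$, condition (3.6) holds and $\dim Z\le\delta^{-4n/\alpha}$. Hence $d_N\le N^{-k\alpha/(4n)}$ for large $N$, and $k$ is arbitrary.

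In the analytic case, one $\Lambda$ works for all $k$. Choose $\delta=k^{-k}$. For large $k$, condition (3.6) holds and $\ell\le k^3$. We obtain the error $k^{-k^2}$ with $\dim Z\le k^{\gamma k}$, where $\gamma=\gamma(n,\alpha)$. For the largest $k$ with $k^{\gamma k}\le N$, we have $k^2\log k\sim\gamma^{-2}\Phi(N)$. $\square$

### 3.2 Problem formulation and error estimates

Let $Z_N\subset H$ be any subspace of dimension at most $N$, and let $\sigma_N\in(0,1]$ satisfy

$$\inf_{v\in Z_N}\|\Xi(y)-v\|\le\sigma_N\quad\forall y\in\mathcal R.\tag{3.10}$$

Such spaces can be built from snapshots. In the weak greedy algorithm, one repeatedly adds an element of $\Xi(\mathcal R)$ whose distance from the current span is at least half the largest possible one. By [5, Corollary 3.3], the error after $2N$ steps is at most $C\,d_N(\Xi(\mathcal R);H)^{1/2}$. For these spaces, $\sigma_N$ can therefore be chosen with the rates of Theorem 3.3, with a smaller constant $c$.

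We smooth each basis function by one elliptic solve and set

$$V_N=(I+\sigma_NA)^{-1}Z_N.$$

Let $w_N$ solve (2.1) with $Z=V_N$. Let $\mathcal M_Nf(x)$ be the mean of $f$, extended by zero, over the ball with center $x$ and radius $r_N=\sigma_N^{1/(4\alpha+2n)}$. The reduced control-to-state mapping is

$$S_Nu=\Xi^{-1}(\mathcal M_Nw_N).$$

**Lemma 3.4.** *There is a constant $C_0$, independent of $Z_N$, such that*

$$\|Su-S_Nu\|_{C(\bar Q)}\le\varepsilon_N:=C_0\,\sigma_N^{\alpha/(4\alpha+2n)}\quad\forall u\in U_R.$$

*Proof.* For $v\in Z_N$ and almost every $t$, the spectral theorem gives

$$\|w(t)-(I+\sigma_NA)^{-1}v\|_V\le\sigma_N^{1/2}\|Aw(t)\|+\sigma_N^{-1/2}\|w(t)-v\|.$$

Thus (2.2), (2.3) and (3.10) imply $\|w-w_N\|_Q\le C\sigma_N^{1/2}$, and

$$\|(w-w_N)(t)\|^2\le2\|w-w_N\|_Q\|\partial_t(w-w_N)\|_Q\le C\sigma_N^{1/2}.$$

The zero extension of $w(t)$ is Hölder continuous by (2.4). Hence

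$$|w-\mathcal M_Nw_N|\le Cr_N^\alpha+Cr_N^{-n/2}\sigma_N^{1/4}.$$

The choice of $r_N$ and the Lipschitz continuity of $\Xi^{-1}$ finish the proof. $\square$

Our reduced problem reads

$$\min J(S_Nu,u)\quad\text{s.t.}\quad u\in U_{\rm ad}\cap U_R,\qquad y_a+\varepsilon_N\le S_Nu\le y_b-\varepsilon_N\ \text{ in }\bar Q.\tag{P$_N$}$$

It is governed by at most $N$ ordinary differential equations. After applying $\Xi$, its state constraints are linear inequalities for spatial averages of $w_N$, imposed pointwise in time.

We write $\hat J(u)=J(Su,u)$ and

$$\mathcal V(\beta)=\inf\{\hat J(u):u\in U_{\rm ad},\ y_a+\beta\le Su\le y_b-\beta\text{ in }\bar Q\}.$$

**Assumption 3.5.** *There are $\beta_0,C_S>0$ such that $\mathcal V(\beta)\le\mathcal V(0)+C_S\beta<\infty$ for $0\le\beta\le\beta_0$. The radius $R$ satisfies $\nu R^2/2>\mathcal V(\beta_0)$.*

The first part follows from the usual linearized Slater condition. Indeed, suppose that $S$ is differentiable into $C(\bar Q)$ at a global solution $\bar u$, and that $y_a<S\bar u+S'(\bar u)(\tilde u-\bar u)<y_b$ in $\bar Q$ for some $\tilde u\in U_{\rm ad}$. For small $t>0$, the control $\bar u+t(\tilde u-\bar u)$ then has margin at least $ct$ and cost at most $\hat J(\bar u)+Ct$.

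**Theorem 3.6.** *Let Assumptions 2.1 and 3.5 hold, and let $2\varepsilon_N\le\beta_0$. Then (P$_N$) has a solution. Every global solution $\bar u_N$ satisfies*

$$y_a\le S\bar u_N\le y_b\quad\text{in }\bar Q,\qquad0\le\hat J(\bar u_N)-\mathcal V(0)\le C\varepsilon_N.$$

*For the weak greedy spaces, one can take $\varepsilon_N=O(N^{-p})$ for every $p$. If $\xi$ and $\varphi$ are analytic, one can take $\varepsilon_N\le\exp(-c\,\Phi(N))$ for large $N$.*

*Proof.* A minimizing sequence for $\mathcal V(2\varepsilon_N)$ eventually lies in $U_R$. By Lemma 3.4, it is then feasible for (P$_N$). By (2.2) and the Arzelà–Ascoli theorem, $S_N$ maps weakly convergent sequences in $U_R$ to uniformly convergent ones. The direct method therefore gives a solution.

Lemma 3.4 shows that every feasible control of (P$_N$) satisfies (1.3). It also gives $|\hat J(u)-J(S_Nu,u)|\le C\varepsilon_N$ on $U_R$. Consequently,

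$$\mathcal V(0)\le\hat J(\bar u_N)\le\mathcal V(2\varepsilon_N)+C\varepsilon_N\le\mathcal V(0)+C\varepsilon_N.$$

The rates follow from those of $\sigma_N$. $\square$

### 3.3 Further aspects

If $\hat J(u)\ge\hat J(\bar u)+c\|u-\bar u\|_U^2$ holds at a solution $\bar u$ for all feasible $u$, then Theorem 3.6 also gives $\|\bar u_N-\bar u\|_U\le C\varepsilon_N^{1/2}$. Our estimates are asymptotic and count spatial unknowns only. We do not bound the cost of constructing the basis or of solving (P$_N$), and the margin $\varepsilon_N$ contains an a priori constant that we have not made explicit.

For $\xi=1$ and $\varphi=0$, we have $y(t)=\int_0^tP_sBu(t-s)\,ds$. Lemma 2.3(a) extends to $s\le T$, and the part $s<\varepsilon^{2/\alpha}$ of the integral is $O(\varepsilon)$. Thus $C\log^2(1/\varepsilon)$ functions give accuracy $C\varepsilon$, which recovers the linear rate $\exp(-c\sqrt N)$. The slower decay in the next section is therefore caused by the nonlinearity.

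## 4 A semilinear model problem attaining the rate

We finally consider, on $\Omega=(0,\pi)$ with zero initial and boundary values,

$$y_t-y_{xx}+\kappa\varphi(y)=u(t)e(x),\qquad\varphi(y)=\sinh y-y.\tag{4.1}$$

The results concern $\kappa=1$, and other values serve as a tool. We will show that the $k$-th derivatives of the control-to-state mapping at zero have about $k^k$ directions of size at least $k^{-Ck^2}$.

Let $k$ be a large odd integer. Constants $C$ do not depend on $k$. We put

$$K=k^k,\qquad D=kK,\qquad\theta=(3k^{k+1})^{-2}.$$

For $\iota=(j,i)$ with $1\le j\le k$ and $0\le i<k$, define

$$\omega_\iota=k^j(k+i),\qquad\lambda_\iota=\omega_\iota^2,\qquad e^{(k)}(x)=\sum_\iota\sin(\omega_\iota x).$$

For $\sigma\in\{0,\dots,k-1\}^k$, let $\omega_\sigma=\sum_j\omega_{(j,\sigma_j)}$. By uniqueness of expansions in base $k$, these $K$ integers are distinct. They satisfy $\theta\omega_\sigma^2\le1$.

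**Lemma 4.1.** *There are $u_\iota\in W^{1,\infty}(\mathbb R)$, supported in $[0,1]$ and of norm at most $k^{Ck}$, such that*

$$\int_0^1\exp(-\lambda_{\iota'}(1-t))u_\iota(t)\,dt=\delta_{\iota\iota'}.$$

*Proof.* The inverse of the Cauchy matrix $(1/(\lambda_\iota+\lambda_{\iota'}))$ has the entries

$$\frac{4\lambda_\iota\lambda_{\iota'}b_\iota b_{\iota'}}{\lambda_\iota+\lambda_{\iota'}},\qquad b_\iota=\prod_{\iota''\ne\iota}\frac{\lambda_\iota+\lambda_{\iota''}}{\lambda_\iota-\lambda_{\iota''}}.$$

In $b_\iota$, each of the $k-1$ factors with the same first index has modulus at most $2k$. For each $r\ge1$, there are at most $2k$ factors whose first index differs by $r$, and each has modulus at most $1+16k^{-2r}$. Hence $|b_\iota|\le C(2k)^k$, and the inverse has norm at most $k^{Ck}$.

The Gram matrix of the functions $\exp(-\lambda_\iota s)$ on $(0,1/2)$ differs entrywise from the Cauchy matrix by at most $\exp(-k^4)$. Its inverse thus obeys a bound of the same form. This gives biorthogonal functions on $(0,1/2)$ that are bounded by $k^{Ck}$.

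Extend them by zero and convolve with $\theta^{-1}\chi_{(0,\theta)}$. This multiplies each moment by a number in $[1/3,1]$. Renormalizing and setting $t=1-s$ proves the claim. $\square$

By the implicit function theorem, the solution of (4.1) depends holomorphically, with values in $C(\bar Q;\mathbb C)$, on small complex controls in $L^2(0,T)$.

For an integer $q\ge1$, let $u_\iota^q(t)=q^2u_\iota(q^2t)$. Let $y_\sigma$ be the derivative $\partial_{z_1}\cdots\partial_{z_k}$, at $z=0$, of the state associated with $\sum_jz_ju^q_{(j,\sigma_j)}$. We denote the coefficient of $\sin(\omega x)$ in the sine series of $y_\sigma(t)$ by $\hat y_\sigma(\omega,t)$. Define the $K\times K$ matrix $\mathsf H(e,q,\kappa)$ by

$$\mathsf H_{\sigma'\sigma}=\hat y_\sigma\big(q\omega_{\sigma'},(1+\theta)q^{-2}\big)-\exp(-\theta\omega_{\sigma'}^2)\,\hat y_\sigma\big(q\omega_{\sigma'},q^{-2}\big).\tag{4.2}$$

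Its entries are homogeneous polynomials of degree $k$ in $e$.

**Lemma 4.2.** *There is an integer $q_k\in[D,3D]$ such that*

$$|\det\mathsf H(e^{(k)}(q_k\,\cdot),q_k,1)|\ge k^{-CD}.$$

*Proof.* We first take $q=1$ and $e=e^{(k)}$. Fix $\sigma$, and let $y_F$ be the mixed derivative at $z=0$ with respect to the variables $z_j$, $j\in F\subset\{1,\dots,k\}$. The functions $y_{\{j\}}$ solve the linear heat equation and do not depend on $\kappa$. By Lemma 4.1,

$$y_{\{j\}}(x,t)=\exp(-\lambda_{(j,\sigma_j)}(t-1))\sin(\omega_{(j,\sigma_j)}x),\qquad t\ge1.$$

For $|F|\ge2$, the chain rule gives

$$(\partial_t-\partial_{xx})y_F=-\kappa\sum_{\mathcal P}\varphi^{(|\mathcal P|)}(0)\prod_{F'\in\mathcal P}y_{F'},\tag{4.3}$$

where $\mathcal P$ runs through the partitions of $F$ into at least three sets. By induction, these $y_F$ are polynomials in $\kappa$ of degree at most $|F|-1$ that vanish at $\kappa=0$.

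We apply Duhamel's formula to (4.3) on $(1,1+\theta)$ with $F=\{1,\dots,k\}$. It shows that $\mathsf H_{\sigma'\sigma}/\kappa$ is a polynomial in $\kappa$ of degree at most $k$. At $\kappa=0$, only the partition into singletons contributes. Since $\varphi^{(k)}(0)=1$, the value there is

$$-b_{\sigma'\sigma}\int_0^\theta\exp\Big(-\omega_{\sigma'}^2(\theta-t)-t\sum_j\lambda_{(j,\sigma_j)}\Big)dt,$$

where $b_{\sigma'\sigma}$ is the coefficient of $\sin(\omega_{\sigma'}x)$ in $\prod_j\sin(\omega_{(j,\sigma_j)}x)$.

As $k$ is odd, this product is a sine polynomial with leading term $\pm2^{1-k}\sin(\omega_\sigma x)$. When the indices are ordered by $\omega_\sigma$, the limit matrix is triangular, with diagonal entries of modulus at least $2^{1-k}\theta/3$. Therefore

$$p(\kappa):=\det\big(\mathsf H(e^{(k)},1,\kappa)/\kappa\big)$$

is a polynomial of degree at most $D$ with $|p(0)|\ge k^{-CD}$.

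The polynomial $q\mapsto q^{2D}p(q^{-2})$ has degree $2D$ and leading coefficient $p(0)$. Its difference of order $2D$ on the integers $D,\dots,3D$ equals $(2D)!\,p(0)$. Hence one of these integers, which we call $q_k$, satisfies

$$|p(q_k^{-2})|\ge\frac{(2D)!}{(6D)^{2D}}|p(0)|\ge9^{-2D}|p(0)|.$$

Finally, $\varphi$ is odd, so solutions of (4.1) extend to odd $2\pi$-periodic solutions. The substitution $y(qx,q^2t)$ then shows that

$$\mathsf H(e^{(k)}(q\,\cdot),q,1)=\mathsf H(e^{(k)},1,q^{-2}).$$

The determinant of this matrix is $q^{-2K}p(q^{-2})$, and $q_k^{-2K}\ge k^{-CD}$. $\square$

From now on $\kappa=1$. For $r>0$, let

$$\mathcal U_r=\{u\in H^1(0,T):u(T)=0,\ \|u\|_{H^1}\le r\},\qquad\mathcal R_r=\{(Su)(t):u\in\mathcal U_r,\ 0\le t\le T\}.$$

Since $\mathcal R_r\subset\mathcal R$ for $r\le R$, the next theorem implies (1.5).

**Theorem 4.3.** *For every $\mu\in\mathbb N$ there is a dense set of shape functions $e\in C^\mu([0,\pi])$ with the following property. For all $T,r>0$ there is $C>0$ such that, for equation (4.1) with $\kappa=1$,*

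$$d_N(\mathcal R_r;H)\ge\exp(-C\,\Phi(N))$$

*for all sufficiently large $N$.*

*Proof.* *Step 1: The shape function.* Given $e_0\in C^\mu([0,\pi])$ and a large $k_0$, set

$$e=e_0+\sum_{k\ge k_0\text{ odd}}a_k\gamma_ke^{(k)}(q_k\,\cdot),\qquad\gamma_k=\frac{2^{-k}}{\|e^{(k)}(q_k\,\cdot)\|_{C^\mu}}\ge k^{-Ck},$$

where the $a_k$ are independent and uniformly distributed in $[0,1]$. Then $\|e-e_0\|_{C^\mu}\le2^{1-k_0}$.

Let $\mathsf H_k=\mathsf H(e,q_k,1)$. If all other amplitudes are fixed, $\det\mathsf H_k$ is a polynomial of degree $D$ in $a_k$. By homogeneity and Lemma 4.2, its leading coefficient has modulus at least $\gamma_k^Dk^{-CD}$.

A theorem of Pólya [19] states that a monic polynomial of degree $D$ has modulus at most $\eta^D$ only on a set of real numbers of measure at most $4\eta$. We take $\eta=k^{-2}$ and use Fubini's theorem and the Borel–Cantelli lemma. Almost surely,

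$$|\det\mathsf H_k|\ge k^{-Ck^2K}\quad\text{for all large odd }k.\tag{4.4}$$

We fix amplitudes with this property. They do not depend on $T$ or $r$.

*Step 2: Approximation of derivatives.* We may decrease $r$, so that $S$ is holomorphic and $\|(Su)(t)\|\le1$ on the complex $L^2$-ball of radius $2r$. Suppose that a subspace $Z\subset H$ with $\dim Z\le K/4$ approximates $\mathcal R_r$ within $\varepsilon\in(0,1]$. Let $\Pi$ be the complexified orthogonal projection onto $Z$.

For $u\in\mathcal U_r$, the holomorphic function $\zeta\mapsto(I-\Pi)(S(\zeta u))(t)$ has norm at most $1$ on the unit disc and at most $\varepsilon$ on $[-1,1]$. The two-constants theorem, applied in both half discs, bounds its norm by $\varepsilon^\beta$ for $|\zeta|\le1/2$, with an absolute constant $\beta>0$. Cauchy's estimate and polarization give

$$\big\|(I-\Pi)\big(S^{(k)}(0)[v_1,\dots,v_k]\big)(t)\big\|\le(2k/r)^k\varepsilon^\beta\prod_j\|v_j\|_{H^1}$$

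for real $v_j\in H^1(0,T)$ with $v_j(T)=0$. The same estimate holds without $I-\Pi$ and $\varepsilon^\beta$.

For large $k$ we have $2q_k^{-2}<T$, and the controls $u_\iota^{q_k}$ have $H^1$-norm at most $k^{Ck}$. It follows that

$$\|y_\sigma(t)\|\le k^{Ck^2},\qquad\|(I-\Pi)y_\sigma(t)\|\le k^{Ck^2}\varepsilon^\beta.$$

*Step 3: Comparison of determinants.* Replacing $y_\sigma$ by $\Pi y_\sigma$ in (4.2) gives a matrix whose columns lie in a linear image of $Z\times Z$. Its rank is at most $K/2$. By Step 2, all singular values of $\mathsf H_k$ are therefore at most $k^{Ck^2}$, and at least half of them are at most $k^{Ck^2}\varepsilon^\beta$. Thus

$$|\det\mathsf H_k|\le k^{Ck^2K}\varepsilon^{\beta K/2}.$$

Comparison with (4.4) gives $\varepsilon\ge k^{-Ck^2}$. Given $N$, we choose the least odd $k$ with $k^k\ge4N$. Then $k^2\log k\sim\Phi(N)$, which proves the theorem. $\square$

One might hope that optimal states are easier to approximate than arbitrary ones. Reading the source term representation of [15] backwards shows that this fails if one basis has to serve all targets in a ball.

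**Corollary 4.4.** *Consider (1.1) and (1.3) for equation (4.1) with $\kappa=1$ and $e$ as in Theorem 4.3. Assume that $y_a<0<y_b$ in $\bar Q$ and that $U_{\rm ad}$ contains a neighborhood of zero in $L^\infty(0,T)$. Let $\mathcal O$ consist of the values $\bar y(t)$, $0\le t\le T$, of all globally optimal states for targets with $\|y_d\|_Q\le1$. Then, for large $N$,*

$$\exp(-C\,\Phi(N))\le d_N(\mathcal O;X)\le\exp(-c\,\Phi(N)).$$

*Proof.* Comparison with $u=0$ shows that $\mathcal O\subset\mathcal R$ for $R=\nu^{-1/2}$. This gives the upper bound. For the lower bound, it suffices to show that $\mathcal R_r\subset\mathcal O$ for small $r$.

Choose $\psi\in C_c^\infty(0,\pi)$ with $(\psi,e)=1$. For $u\in\mathcal U_r$ and $y=Su$, put

$$z=u(t)\psi(x),\qquad v=-z_t-z_{xx}+\varphi'(y)z.$$

Since $z(T)=0$, integration by parts gives the source representation $u=S'(u)^*v$. For the target $y_d=y+\nu v$, we therefore have $\hat J'(u)=0$, $\|y_d\|_Q\le Cr$ and $\hat J(u)\le Cr^2$.

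Every control with cost at most $\hat J(u)$ lies in an $L^2$-ball of radius $Cr$. On this ball, $\hat J''[h,h]\ge(\nu-Cr)\|h\|_U^2$. For small $r$, the control $u$ is thus the unique unconstrained global minimizer. It also satisfies (1.3), and $\|y_d\|_Q\le1$. $\square$

The lower bounds concern the approximation of states by linear spaces, and not the error in the optimal value in Theorem 3.6. Their proof uses that $\varphi^{(k)}(0)=1$ for all odd $k\ge3$. We do not know whether (1.5) also holds for a polynomial nonlinearity such as $y^3$.
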